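# A SHORT PROOF OF THE OPTIMAL PARAMETER THEOREMS FOR OPTIMIZED SCHWARZ METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best Robin and second order transmission conditions for the operator $\eta-\Delta$, $\eta>0$, on two half planes solve min-max problems, which were analyzed by Gander in 2006. We give a short, self-contained proof of his characterization of the optimal parameters, valid for every positive overlap and, on a bounded frequency range, without overlap. Making the smallest of finitely many values of the convergence factor as large as possible produces an equioscillating function, and a sign count shows that this function is the unique optimum. The one argument covers Robin, second order and two-sided Robin conditions. Combined with the inequality between the arithmetic and geometric means, it also gives the asymptotic convergence factors, with error bounds, when the overlap is one mesh cell or zero.

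**Key words.** optimized Schwarz methods, optimized transmission conditions, min-max problems, equioscillation

**AMS subject classifications.** 65N55, 65F10, 41A50

## 1. Introduction

Robin transmission conditions were brought into the Schwarz method by Lions [10]. Choosing the coefficients for fast convergence was taken up by Japhet [9] and by Engquist and Zhao [4]. For $\eta-\Delta$ on two half planes, the resulting min-max problems were solved by Gander [7]. The central result there is Theorem 4.7 on second order conditions, with Theorems 4.4 and 4.9 as its Robin and two-sided companions. Three lines of earlier work bear on its proof.

The first is the direct analysis in [7]. It shows that the zeros of the convergence factor can serve as parameters, and then follows the local maxima through two nested monotonicity arguments, supported by two lemmas on derivatives along implicitly defined curves. With overlap, the asymptotic formulas are found from an ansatz. We keep the idea of using the zeros as parameters.

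The second is best approximation theory. Bennequin, Gander, and Halpern [2] developed a general theory of homographic approximation in the complex plane, which was extended in [1]. In that harder setting, uniqueness for overlapping second order conditions is obtained for sufficiently small overlap [1, Theorem 3.4]. Without overlap, our problem is Zolotarev's, familiar from the choice of ADI parameters [12]; for sequences of Robin parameters in Schwarz methods, see [8]. The sign count we use is the classical one of de la Vallée Poussin [11].

The third is Fenton's method for sums of translates [6], developed by Farkas, Nagy, and Révész [5]. On a bounded interval, our Lemma 3.1 is, in a logarithmic variable, a special case of their maximin theorem [5, Theorem 3.2]. Both the maximin idea and the way we move the zeros come from this work. Their proof uses the continuity of the interval maxima, and they obtain uniqueness from a homeomorphism theorem. We need neither, because we maximize over the zeros and the evaluation points together, and then count signs.

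The ingredients are thus known, and our contribution is the short route through them. It has the following features:

1. Existence, uniqueness and equioscillation are proved without computing a derivative, and no result from the cited papers is used in the proofs.
2. There is no reduction of the parameter range and no tracking of local maxima. One derivative, with respect to the frequency, is taken afterwards to name the extremal points.
3. The same argument treats all three kinds of transmission conditions, with or without overlap.
4. The asymptotic formulas follow from matching upper and lower bounds.

Section 3 and the proof of Theorem 4.2 together form the complete proof of [7, Theorem 4.7]. Two details differ from the printed statements in [7]. The equations for the optimal parameters have a unique root only when the maxima in them are distinct and lie above the lowest frequency, a convention which we make explicit. We also correct a misprinted constant in [7, (4.19)].

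## 2. The min-max problems for a model problem

Consider $(\eta-\Delta)u=f$ on $\mathbb R^2$, $\eta>0$, with the subdomains $(-\infty,L)\times\mathbb R$ and $(0,\infty)\times\mathbb R$ and the transmission operators $\partial_{n_j}+p_j-q_j\partial_{yy}$, where $p_j,q_j\ge0$. The convergence factor at frequency $k$, over two iterations, is [7, (4.2)]

$$
\rho(k)=\frac{s-p_1-q_1k^2}{s+p_1+q_1k^2}\cdot\frac{s-p_2-q_2k^2}{s+p_2+q_2k^2}\,e^{-2Ls},\qquad s:=\sqrt{k^2+\eta}. \tag{2.1}
$$

The task is to minimize the maximum of $|\rho(k)|$ over $k_{\min}\le k\le k_{\max}$ in three cases:

- Robin conditions (OO0): $p_1=p_2=p$ and $q_1=q_2=0$;
- second order conditions (OO2): $p_1=p_2=p$ and $q_1=q_2=q$;
- two-sided Robin conditions: $q_1=q_2=0$.

We assume throughout that $L\ge0$, that $0\le k_{\min}<k_{\max}\le\infty$, and that $k_{\max}<\infty$ if $L=0$. The variable $s$ then runs through the interval $I$ of real numbers with $a\le s\le b$, where

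$$
a:=\sqrt{k_{\min}^2+\eta}>0,\qquad b:=\sqrt{k_{\max}^2+\eta}\le\infty .
$$

Fix $n\ge1$; the three cases need only $n=1$ and $n=2$. Call a real polynomial $Q$ *admissible* if it has degree at most $n$ and is positive on $I$, and set

$$
R_Q(s):=\frac{Q(-s)}{Q(s)}\,e^{-Ls},\qquad \|R_Q\|:=\sup_{s\in I}|R_Q(s)|. \tag{2.2}
$$

For example, the polynomial $Q(s)=p+q(s^2-\eta)+s$ gives $\rho=R_Q^2$ for OO2. We say that $Q$ *equioscillates* if there are points $t_0<\dots<t_n$ in $I$ with

$$
R_Q(t_j)=(-1)^j\|R_Q\|,\qquad j=0,\dots,n.
$$

## 3. Equioscillation

For positive numbers $z_1,\dots,z_n$, let $Q_z(s):=\prod_i(s+z_i)$ and

$$
R_z(s):=R_{Q_z}(s)=e^{-Ls}\prod_{i=1}^n\frac{z_i-s}{z_i+s}.
$$

A *chain* is a sequence of real numbers

$$
a\le t_0\le z_1\le t_1\le\dots\le z_n\le t_n\le b,
$$

and its *height* is $\min_j|R_z(t_j)|$.

**Lemma 3.1.** *There is a chain of maximal height $\delta>0$. It satisfies $t_0<z_1<t_1<\dots<z_n<t_n$ and*

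$$
\|R_z\|=\delta,\qquad R_z(t_j)=(-1)^j\delta,\quad j=0,\dots,n.
$$

*Proof.* The height is continuous, and positive exactly when no $t_j$ equals a $z_i$. It attains its maximum $\delta>0$ by compactness: if $b=\infty$, then $L>0$ and the height is at most $e^{-Lt_n}$, so that $t_n$ may be kept bounded. In a maximal chain, the $t_j$ and $z_i$ therefore interlace strictly, and $(-1)^jR_z(t_j)\ge\delta$. It remains to show that $\|R_z\|\le\delta$.

Suppose that $|R_z(t)|>\delta$ for some $t\in I$. Let $j$ be the number of zeros $z_i$ below $t$, and replace $t_j$ by $t$. Now move the zeros adjacent to $t_j$ slightly toward it: decrease $z_1$ if $j=0$, increase $z_n$ if $j=n$, and otherwise bring $z_j$ and $z_{j+1}$ closer together with their product fixed, which decreases their sum. At any of the other points $s=t_i$, $i\ne j$, the affected factor of $|R_z(s)|$ is, respectively,

$$
\frac{s-z_1}{s+z_1},\qquad \frac{z_n-s}{z_n+s},\qquad
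\frac{s^2+z_jz_{j+1}-(z_j+z_{j+1})s}{s^2+z_jz_{j+1}+(z_j+z_{j+1})s},
$$

and in each case it strictly increases. If the move is small, we still have a chain, and still $|R_z(t_j)|>\delta$. This chain has height greater than $\delta$, a contradiction. ∎

From now on, $z$ and $\delta$ are those of Lemma 3.1.

**Theorem 3.2** (equioscillation). *The minimum of $\|R_Q\|$ over all admissible $Q$ is $\delta$. For an admissible $Q$, the following are equivalent:* (i) *$Q$ is a minimizer;* (ii) *$Q$ equioscillates;* (iii) *$Q$ is a positive multiple of $Q_z$.*

*Proof.* Let $Q$ equioscillate at $t_0<\dots<t_n$, and let $\tilde Q$ be admissible with $\|R_{\tilde Q}\|\le\|R_Q\|$. We claim that $R_{\tilde Q}=R_Q$. The polynomial

$$
Q(-s)\tilde Q(s)-Q(s)\tilde Q(-s)
$$

is odd and of degree at most $2n$, so it equals $sN(s^2)$ with $\deg N<n$. On $I$ it has the sign of $R_Q-R_{\tilde Q}$, and hence $(-1)^jN(t_j^2)\ge0$. Since $\deg N<n$, the coefficient of degree $n$ in Lagrange's interpolation formula for $N$ vanishes:

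$$
\sum_{j=0}^n\frac{N(t_j^2)}{\prod_{i\ne j}(t_i^2-t_j^2)}=0 .
$$

All terms are nonnegative, so all are zero. Thus $N$ has $n+1$ roots and vanishes identically, which proves the claim.

The claim shows that (ii) implies (i). By Lemma 3.1, (iii) implies (ii), so the minimum is $\|R_z\|=\delta$. Finally, by the claim, any minimizer $Q$ has $R_Q=R_z$. It therefore vanishes at the $n$ distinct points $-z_i$, which gives (iii). ∎

## 4. Optimized transmission conditions

For OO0 and OO2 we take $Q(s)=p+q(s^2-\eta)+s$, which is positive on $I$ for all $p,q\ge0$, and write $R=R_Q$. With $P:=p+qk^2$, we have

$$
R=\frac{P-s}{P+s}\,e^{-Ls},\qquad \rho=R^2,\qquad 
\frac{dR}{ds}=-\frac{e^{-Ls}}{(P+s)^2}\,G, \tag{4.1}
$$

where $G=L(P^2-s^2)+2P-4qs^2$, that is,

$$
G=Lq^2k^4-(L+2q-2Lpq)k^2+L(p^2-\eta)+2p-4q\eta. \tag{4.2}
$$

### 4.1. Zeroth order conditions

**Theorem 4.1** (Robin parameter; [7, Theorem 4.4]). *The OO0 problem has a unique solution $p^*$. For $L>0$ and $k_{\max}=\infty$, it is the only $p\ge0$ satisfying*

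$$
\rho(k_{\min})=\rho(\bar k),\qquad k_{\min}<\bar k:=\sqrt{p^2-\eta+2p/L}. \tag{4.3}
$$

*For $L=0$, it is $p^*=\sqrt{ab}$.*

*Proof.* Take $n=1$ and $Q=s+p$. By Theorem 3.2, the unique solution is $p^*=z_1$, and this is the only $p$ for which $Q$ equioscillates.

Let $L>0$ and $k_{\max}=\infty$, so that $G=L(\bar k^2-k^2)$. An equioscillation point other than $a$ is a critical point of $R$. The two points thus correspond to $k_{\min}$ and $\bar k$, and $p^*$ satisfies (4.3). Conversely, if (4.3) holds, then $R$ strictly decreases from $k_{\min}$ to $\bar k$ and afterwards increases to $0$. Its values at $k_{\min}$ and $\bar k$ have equal modulus, so they are $\|R\|$ and $-\|R\|$, and $Q$ equioscillates.

For $L=0$ and $p=\sqrt{ab}$, the function $R=(p-s)/(p+s)$ is decreasing and $R(a)=-R(b)$, so $Q$ equioscillates. ∎

### 4.2. Second order conditions

**Theorem 4.2** (second order parameters; [7, Theorem 4.7]). *The OO2 problem has a unique solution $(p^*,q^*)$, and $p^*,q^*>0$. For $L>0$ and $k_{\max}=\infty$, it is the only pair $p\ge0$, $q>0$ satisfying*

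$$
\rho(k_{\min})=\rho(\bar k_1)=\rho(\bar k_2),\qquad k_{\min}<\bar k_1<\bar k_2, \tag{4.4}
$$

*where*

$$
\begin{aligned}
\bar k_{1,2}&=\frac1q\sqrt{\frac{L+2q-2Lpq\mp\sqrt D}{2L}},\\
D&=L^2+4Lq-4L^2pq+4q^2-16Lpq^2+16Lq^3\eta+4L^2q^2\eta .
\end{aligned} \tag{4.5}
$$

*For $L=0$, it is*

$$
q^*=\frac{1}{\sqrt{2(a+b)}\,(ab)^{1/4}},\qquad p^*=(ab+\eta)\,q^*. \tag{4.6}
$$

*Proof.* Take $n=2$. The polynomial $Q=qs^2+s+p-q\eta$ is a multiple of $(s+z_1)(s+z_2)$ for exactly one pair, namely

$$
p^*=\frac{z_1z_2+\eta}{z_1+z_2}>0,\qquad q^*=\frac1{z_1+z_2}>0. \tag{4.7}
$$

By Theorem 3.2, this is the unique solution, and the only pair for which $Q$ equioscillates.

Let $L>0$ and $k_{\max}=\infty$. For $q>0$, $G$ is a quadratic in $k^2$ with positive leading coefficient, discriminant $D$ and roots $\bar k_1^2,\bar k_2^2$. At the optimum, the three equioscillation points must correspond to $k_{\min}<\bar k_1<\bar k_2$, since each of them is either $a$ or a critical point of $R$. Hence (4.4) holds. Conversely, assume (4.4). By (4.1), $R$ strictly decreases from $k_{\min}$ to $\bar k_1$, strictly increases from $\bar k_1$ to $\bar k_2$, and afterwards decreases to $0$. Its values at these three frequencies have equal modulus, so they are $\|R\|,-\|R\|,\|R\|$, and $Q$ equioscillates.

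For $L=0$ and the parameters (4.6), we have

$$
R=\frac{v-1}{v+1},\qquad v:=\frac Ps=q^*\Big(s+\frac{ab}{s}\Big).
$$

On $I$, the function $v$ has its maximum $q^*(a+b)$ at $a$ and $b$, and its minimum $2q^*\sqrt{ab}$ at $\sqrt{ab}$. By (4.6), these two values are reciprocal. Since $R$ increases with $v$ and changes sign under $v\mapsto1/v$, the polynomial $Q$ equioscillates at $a,\sqrt{ab},b$. ∎

Formula (4.6) is [7, (4.30)] with the common powers of $b-a$ canceled, using $k_{\max}^2-k_{\min}^2=b^2-a^2$ and $k_{\max}^2a-k_{\min}^2b=(b-a)(ab+\eta)$.

The inequalities in (4.3) and (4.4) are implicit in [7], where $\bar k$ and $\bar k_{1,2}$ denote interior maxima. They cannot be dropped. Indeed, take the optimal parameters for some $k_{\min}$, and then raise $k_{\min}$ to $\bar k$ or $\bar k_1$. The equations still hold, but by the theorems above the parameters are no longer optimal.

### 4.3. Two-sided conditions

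**Theorem 4.3** (two-sided Robin parameters; [7, Theorem 4.9]). *Up to exchanging $p_1$ and $p_2$, the two-sided Robin problem has the unique solution*

$$
p_{1,2}^*=\frac{1\mp\sqrt{1+4\eta(q^*)^2-4p^*q^*}}{2q^*},
$$

*where $(p^*,q^*)$ solves the OO2 problem with overlap $2L$.*

*Proof.* With $2L$ in place of $L$ in (2.2), we have $\rho=R_Q$ for $Q=(s+p_1)(s+p_2)$. Theorem 3.2 with $n=2$ gives $\{p_1^*,p_2^*\}=\{z_1,z_2\}$. By (4.7), these are the roots of $q^*x^2-x+p^*-\eta q^*$. ∎

In the same way, $n=4$ solves the problem with all four parameters in (2.1) free. The minimizers arise by dividing the four zeros for overlap $2L$ into two pairs and applying (4.7) to each pair. Asymptotic formulas for such four-parameter conditions were derived in [3].

## 5. Asymptotic performance

The maximal chain yields an upper bound for $\delta$, and any trial chain yields a lower bound. We use a trial chain whose zeros are in geometric progression, as is customary for ADI parameters.

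**Theorem 5.1** (asymptotics). *Fix $n$ and $a$. Suppose that either $b=\infty$ and $L\to0^+$, or $L=0$ and $b\to\infty$, and set, respectively,*

$$
\varepsilon:=(2^{2n-1}aL)^{\frac1{2n+1}}\qquad\text{or}\qquad \varepsilon:=(4^{n-1}a/b)^{\frac1{2n}}.
$$

*Then*

$$
\delta=e^{-2\varepsilon+O(\varepsilon^3)},\qquad z_i=\hat z_i\,(1+O(\varepsilon^2)),\qquad \hat z_i:=\frac a\varepsilon\Big(\frac4{\varepsilon^2}\Big)^{i-1}.
$$

*Proof.* Write $\delta=e^{-2\theta}$. For any choice of positive zeros,

$$
-\tfrac12\log|R_z(s)|=\frac{Ls}2+\sum_{i=1}^n\operatorname{artanh}\min\Big(\frac s{z_i},\frac{z_i}s\Big). \tag{5.1}
$$

For the maximal chain, this equals $\theta$ at every $t_j$. Keeping only the zeros adjacent to $t_j$ and using $\operatorname{artanh}x\ge x$, we get

$$
\theta\ge\frac{t_0}{z_1},\qquad \theta\ge\frac{z_j}{t_j}+\frac{t_j}{z_{j+1}}\quad(0<j<n),\qquad \theta\ge\frac{z_n}{t_n}+\frac{Lt_n}2 .
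$$

With $t_0\ge a$, $t_n\le b$ and $(x+y)^2\ge4xy$, it follows that

$$
\frac a{z_1}\le\theta,\qquad \frac{4z_j}{z_{j+1}}\le\theta^2\quad(0<j<n),\qquad
\begin{cases}2Lz_n\le\theta^2,&L>0,\\ z_n/b\le\theta,&L=0.\end{cases} \tag{5.2}
$$

In the product of these inequalities the zeros cancel, and we obtain $\varepsilon\le\theta$.

The numbers $\hat z_i$ satisfy (5.2) with equality when $\theta$ is replaced by $\varepsilon$. For $\varepsilon<1$, complete them to a chain by setting $\hat t_0=a$ and $\hat t_j=2\hat z_j/\varepsilon$ for $1\le j\le n$, except that $\hat t_n=b$ if $L=0$. At each $\hat t_j$, the terms of (5.1) retained above add up to $\varepsilon+O(\varepsilon^3)$, and all other terms are $O(\varepsilon^3)$. The height of this chain is thus $e^{-2\varepsilon+O(\varepsilon^3)}$. Since it is at most $\delta$, we have $\theta\le\varepsilon+O(\varepsilon^3)$.

The product of the inequalities (5.2) is therefore an equality up to a factor $1+O(\varepsilon^2)$, and hence so is each of them. This gives the formula for $z_1,\dots,z_n$ in turn. ∎

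**Corollary 5.2** ([7, Theorems 4.5 and 4.8, Corollary 4.10]). *Fix $\eta$ and $k_{\min}$, and let $k_{\max}=\pi/h$. As $h\to0$, the optimal value of $\max|\rho|$ is as follows.*

| | $L=h$ | $L=0$ |
|---|---|---|
| OO0 | $1-4\,(2ah)^{1/3}+O(h^{2/3})$ | $1-4\,(ah/\pi)^{1/2}+O(h)$ |
| OO2 | $1-4\,(8ah)^{1/5}+O(h^{2/5})$ | $1-4\sqrt2\,(ah/\pi)^{1/4}+O(h^{1/2})$ |
| Two-sided Robin | $1-2\,(16ah)^{1/5}+O(h^{2/5})$ | $1-2\sqrt2\,(ah/\pi)^{1/4}+O(h^{1/2})$ |

*For $L=h$ and small $h$, the optimal parameters coincide with those for $k_{\max}=\infty$. They satisfy $p^*\sim2^{-1/3}a^{2/3}h^{-1/3}$ for OO0, and*

$$
p^*\sim2^{-3/5}a^{4/5}h^{-1/5},\qquad q^*\sim(2a^2)^{-1/5}h^{3/5}\qquad\text{for OO2}.
$$

*Proof.* For overlap $h$ or $2h$ and $b=\infty$, the bound $Lt_n/2\le\theta\to0$ gives $t_n=o(1/h)$. For small $h$, the same $Q_z$ therefore equioscillates on the range $k_{\min}\le k\le\pi/h$, and it is optimal there by Theorem 3.2. For $L=0$, we have $b=(\pi/h)(1+O(h^2))$.

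Now apply Theorem 5.1. The optimal value is $\delta^2=1-4\varepsilon+O(\varepsilon^2)$ with $n=1$ for OO0 and $n=2$ for OO2. For two-sided Robin conditions, it is $\delta=1-2\varepsilon+O(\varepsilon^2)$ with $n=2$ and overlap $2L$. The parameters follow from $p^*=z_1$ for OO0, and from (4.7), which gives $p^*\sim z_1$ and $q^*\sim1/z_2$, for OO2. ∎

The first entry of the table has the constant $4\cdot2^{1/3}$, whereas $4\cdot2^{1/6}$ is printed in [7, (4.19)]. The latter is a misprint: inserting the parameter [7, (4.21)], which agrees with ours, into $\rho(k_{\min})$ also gives $4\cdot2^{1/3}$. The other five entries agree with [7].

## 6. Conclusion

For $\eta-\Delta$ on two half planes, the optimal Robin, second order and two-sided Robin parameters all come from one extremal problem, that of finding a chain of maximal height. A maximal chain equioscillates, because otherwise moving one or two zeros would raise it. Equioscillation implies optimality and uniqueness, because a nonzero polynomial of degree less than $n$ cannot alternate in sign, even weakly, at $n+1$ points. The argument relies on the symbol $\sqrt{k^2+\eta}$ being real, and it does not replace the complex theory of [1, 2] for evolution problems.

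## REFERENCES

[1] D. Bennequin, M. J. Gander, L. Gouarin, and L. Halpern, *Optimized Schwarz waveform relaxation for advection reaction diffusion equations in two dimensions*, arXiv:1407.1197, 2014.

[2] D. Bennequin, M. J. Gander, and L. Halpern, *A homographic best approximation problem with application to optimized Schwarz waveform relaxation*, Math. Comp., 78 (2009), pp. 185–223.

[3] V. Dolean, M. J. Gander, and A. Kyriakis, *Closed form optimized transmission conditions for complex diffusion with many subdomains*, arXiv:2204.09754, 2022.

[4] B. Engquist and H.-K. Zhao, *Absorbing boundary conditions for domain decomposition*, Appl. Numer. Math., 27 (1998), pp. 341–365.

[5] B. Farkas, B. Nagy, and Sz. Gy. Révész, *On the weighted Bojanov–Chebyshev problem and the sum of translates method of Fenton*, arXiv:2112.10169, 2021.

[6] P. C. Fenton, *A min-max theorem for sums of translates of a function*, J. Math. Anal. Appl., 244 (2000), pp. 214–222.

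[7] M. J. Gander, *Optimized Schwarz methods*, SIAM J. Numer. Anal., 44 (2006), pp. 699–731.

[8] M. J. Gander and G. H. Golub, *A non-overlapping optimized Schwarz method which converges with an arbitrarily weak dependence on h*, in Proceedings of the 14th International Conference on Domain Decomposition Methods, 2002.

[9] C. Japhet, *Optimized Krylov-Ventcell method. Application to convection-diffusion problems*, in Proceedings of the 9th International Conference on Domain Decomposition Methods, 1998, pp. 382–389.

[10] P.-L. Lions, *On the Schwarz alternating method. III: A variant for nonoverlapping subdomains*, in Third International Symposium on Domain Decomposition Methods for Partial Differential Equations, SIAM, Philadelphia, 1990.

[11] C.-J. de la Vallée Poussin, *Leçons sur l'approximation des fonctions d'une variable réelle*, Gauthier-Villars, Paris, 1919.

[12] E. L. Wachspress, *Optimum alternating-direction-implicit iteration parameters for a model problem*, J. Soc. Indust. Appl. Math., 10 (1962), pp. 339–350.
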